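# The Smoothed Satisfaction of Condorcet Criterion and Participation with Many Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

For any fixed number $m\ge4$ of alternatives, Xia (2021) showed that common Condorcet-consistent rules violate participation with probability $\Theta(n^{-1/2})$ under Impartial Culture (IC), where $n$ is the number of voters. We study how far this can be improved as a function of $m$. All our results assume that $m$ is large and that $n$ is sufficiently large given $m$.

Under IC, every resolute rule violates the Condorcet criterion or participation with probability $\Omega\big(1/(m^4\sqrt{n\ln m})\big)$, while Black's rule achieves $O\big((\ln m)^{3/2}/(m^2\sqrt n)\big)$. The optimal constant is therefore inverse-polynomial in $m$. When groups of up to $\sqrt{n\ln m}$ voters, or more, may abstain, we determine the exponent for rules that depend only on majority margins. The optimal violation probability in this class is $m^{-2+o(1)}$, and Borda attains it. Both lower bounds extend to every smoothed model whose convex hull contains the uniform distribution.

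## 1 Introduction

Impossibility theorems show that a voting rule must sometimes fail, but they do not say how often. A prominent example concerns the *Condorcet criterion* (CC), which asks that an alternative beating all others by majority be elected, and *participation* (Par), which asks that no voter gain by abstaining. Moulin [8] proved that the two are incompatible for four or more alternatives.

Xia [14] measured the frequency of such failures in the smoothed framework of [13]. For fixed $m$ and under IC, positional scoring rules violate CC with probability $\Theta(1)$. Maximin, Schulze, ranked pairs, Copeland and Black's rule violate Par with probability $\Theta(n^{-1/2})$. Xia [15] later proved that no rule improves on the order $n^{-1/2}$.

These statements hide their dependence on $m$. Indeed, [15] lists a possibly exponential dependence on $m$ as a major limitation of its lower bound. The dependence matters in applications that motivate [14], such as search and recommendation, where alternatives are numerous. This leaves the following question.

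> **With many alternatives, how rarely can a voting rule violate CC or Par?**

### 1.1 Our Contributions

Throughout, $n$ is sufficiently large given $m$, and hidden constants are absolute.

**First, abstention by one voter (Theorems 1 and 2).** Under IC, the least violation probability over all resolute rules lies between $m^{-4}/\sqrt n$ and $m^{-2}/\sqrt n$, up to logarithmic factors in $m$. So the constant tends to zero as alternatives are added, but no rule makes it decay faster than polynomially. We do not close the gap between the exponents 2 and 4.

**Second, abstention by groups (Theorems 2 and 3).** Group abstention is posed as future work in [14]. For rules based on the weighted majority graph (WMG) and a group-size bound $B\ge\sqrt{n\ln m}$, the optimal exponent is exactly 2. It is attained by Borda, which is not Condorcet-consistent. No WMG-based Condorcet-consistent rule beats Borda by a polynomial factor.

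| Abstainers | Rules | Lower bound | Upper bound |
|---|---|---|---|
| One voter | All resolute rules | $\Omega\big(1/(m^4\sqrt{n\ln m})\big)$ | $O\big((\ln m)^{3/2}/(m^2\sqrt n)\big)$, Black |
| Up to $B\ge\sqrt{n\ln m}$ | WMG-based | $m^{-2-o(1)}$ | $O(\ln m/m^2)$, Borda |

*Table 1: Probability of violating CC or participation under IC.*

### 1.2 Related Work and Discussions

**CC and Par.** The closest result is the $\Omega(B/\sqrt n)$ lower bound of [15], for fixed $m$ and $B\le\sqrt n$. Brandt, Hofbauer and Strobel [4] study particular rules with growing $m$ by simulation. Gehrlein and Fishburn [5] and Van Newenhizen [12] prove that Borda is optimal, in several senses related to CC, among positional scoring rules. We know of no earlier lower bound for CC and Par under IC that covers all rules and is polynomial in $m$.

**Many alternatives.** In large IC electorates, a Condorcet winner exists with probability $m^{-1+o(1)}$ [7, 9]. For fixed $n$, Sauermann [11] determines its asymptotic probability, and Berchenko and Liu [1] treat larger dominating sets. The factorization in Lemma 2(a) has an analogue in [1].

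**Our techniques vs. previous work.** We exclude a winner by adding its supporters until another alternative becomes the Condorcet winner. This is Moulin's idea, and Example 1 is a variant of the proofs in [3, 8]. The passage from abstention to vote reversal is due to Sanver and Zwicker [10]. Scaling up a finite impossibility proof is the method of [15]. The new difficulty is controlling the other $m-4$ alternatives at only polynomial cost.

## 2 Preliminaries

Let $\mathcal A=[m]$. A *profile* $P=(R_1,\dots,R_n)$ is a list of rankings of $\mathcal A$. A *rule* $r$ maps each profile to one alternative. It need not be anonymous or neutral. Under IC, the votes are independent with the uniform distribution $\pi_{\rm uni}$.

**Weighted majority graphs.** The margin $w_P(a,b)$ is the number of voters preferring $a$ to $b$ minus the number preferring $b$ to $a$. The array $w_P$ is the WMG of $P$. A *Condorcet winner* has a positive margin over every other alternative. As in [14], $r$ is *WMG-based* if $r(P)$ depends only on $w_P$.

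*Borda* maximizes $\sum_e w_P(a,e)$, with lexicographic tie-breaking. *Black's rule* elects the Condorcet winner if there is one, and the Borda winner otherwise. Both are WMG-based, as are maximin, Schulze, ranked pairs and Copeland with lexicographic tie-breaking.

**Axioms.** CC is violated at $P$ if $P$ has a Condorcet winner other than $r(P)$. $\mathrm{Par}_B$ is violated at $P$ if some set of at most $B$ voters, not the whole electorate, all strictly prefer the winner after their removal to $r(P)$. Thus $\mathrm{Par}=\mathrm{Par}_1$. Define
$$\mathrm{Vio}_B(r,n)=\Pr_{P\sim(\pi_{\rm uni})^n}(\text{CC or }\mathrm{Par}_B\text{ is violated at }P).$$

**Smoothed satisfaction.** Given a set $\Pi$ of distributions over rankings, an adversary chooses $\vec\pi\in\Pi^n$ and the votes are drawn independently. The smoothed satisfaction is the infimum over $\vec\pi$ of the probability of no violation.

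Suppose $\pi_{\rm uni}$ is a convex combination of members of $\Pi$. Drawing each $\pi_j$ independently with the weights of that combination produces IC. Hence the smoothed satisfaction of CC and $\mathrm{Par}_B$ is at most $1-\mathrm{Vio}_B(r,n)$.

**The Gaussian limit.** Let $Z_a$ ($a\in\mathcal A$) and $W_{ab}$ ($a<b$) be independent standard Gaussians, and put $W_{ba}=-W_{ab}$ and $W_{aa}=0$. Define
$$X_{ab}=Z_a-Z_b+W_{ab}.\tag{1}$$
Under IC, $w_P/\sqrt{n/3}$ converges in distribution to $X$, by the central limit theorem (CLT) and a comparison of covariances; see [6]. We write $\lambda=\sqrt{\ln m}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The Optimal Satisfaction of CC and Par

**Theorem 1 (Lower bound: all rules).** *For every sufficiently large $m$ there is $N$ such that, for every $n\ge N$ and every rule $r$,*
$$\mathrm{Vio}_1(r,n)\ge\frac{c}{m^4\sqrt{n\ln m}}.$$

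**Theorem 2 (Upper bounds: Black and Borda).** *For every sufficiently large $m$ there is $N$ such that, for every $n\ge N$ and every $B$,*
$$\mathrm{Vio}_1(\mathrm{Black},n)\le\frac{C(\ln m)^{3/2}}{m^2\sqrt n},\qquad \mathrm{Vio}_B(\mathrm{Borda},n)\le\frac{C\ln m}{m^2}.$$

**Theorem 3 (Tight lower bound: groups and WMG-based rules).** *For every $\delta>0$ and every sufficiently large $m$ there is $N$ such that, for every $n\ge N$, every $B\ge\sqrt{n\ln m}$ and every WMG-based rule $r$,*
$$\mathrm{Vio}_B(r,n)\ge m^{-2-\delta}.$$

**Generality.** By Section 2, Theorems 1 and 3 apply to every $\Pi$ whose convex hull contains $\pi_{\rm uni}$, without strict positivity or closedness. IC is one such model, so Theorem 2 limits any lower bound for this class.

**Example 1 (A four-cycle).** Take four alternatives with margins
$$(w_{41},w_{12},w_{23},w_{34})=(10,4,6,8),\qquad w_{13}=w_{24}=0.$$
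Under CC and Par, alternative 3 cannot win, because five additional votes $[3\succ2\succ\text{others}]$ make 2 the Condorcet winner. Alternatives 4 and 1 are excluded similarly, so 2 wins. Adding four votes $[1\succ2\succ4\succ3]$ gives the cycle $(6,8,10,4)$, where the same reasoning forces 4 to win. This contradicts Par.

**Proof sketches.** For Theorem 1, we run Example 1 on profiles where four nearly tied alternatives beat all others. The rule may still elect an outsider. Votes that rank every outsider last are too rare to use, so we reverse typical votes instead. A double count shows that, on average, every outsider acts like a fixed lottery over positions (Appendix B).

For Theorem 2, a violation needs two alternatives with exceptionally high scores. Each costs a factor of about $1/m$ (Appendix C).

For Theorem 3, we can afford only two exceptional alternatives at a time. We build one atypical WMG $Q$. For each possible winner at $Q$, we add a group of its supporters and reach a WMG that is typical apart from at most two exceptional alternatives. One of these WMGs must exhibit a violation. The next section gives the tool for counting them, and Appendix D gives the construction.

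## 4 The Planting Lemma

Let $\gamma$ be the law of $(Z,W)/\lambda$. Its density at $x$ is proportional to $m^{-|x|^2/2}$.

For a tuple $v=(v_1,\dots,v_k)$ of distinct alternatives, let $x[v]$ consist of the coordinates $Z_{v_i}$ and $W_{v_iv_j}$. Its $i$-th *block* is $(Z_{v_i},W_{v_1v_i},\dots,W_{v_{i-1}v_i})$. For a vector $\sigma$ of this shape, $\sigma_i$ denotes its $i$-th block, and $\sigma^v$ equals $\sigma$ on the coordinates of $v$ and zero elsewhere. Define
$$\mathrm{cost}(\alpha,\beta)=\sum_{i=1}^k\max\{1,|\beta_i|^2/2\}-|\alpha|^2/2.$$

**Lemma 1 (Planting).** *Fix $k\le8$, $\eta\in(0,1)$, and $\alpha,\beta$ with entries in $[-5,5]$. For all sufficiently large $m$ and every Borel set $\mathcal B$,*
$$\sum_v\gamma\{x:\|x[v]-\alpha\|_\infty\le\eta,\ x+(\beta-\alpha)^v\in\mathcal B\}\le m^{\mathrm{cost}(\alpha,\beta)+C\eta}\big(\gamma(\mathcal B)+m^{-3}\big).$$

*Proof.* Substitute $y=x+(\beta-\alpha)^v$. The sum is at most
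$$m^{(|\beta|^2-|\alpha|^2)/2+C\eta}\int_{\mathcal B}K(y)\,d\gamma(y),$$
where $K(y)$ counts the tuples with $\|y[v]-\beta\|_\infty\le\eta$.

Fix $v_1,\dots,v_{i-1}$. The blocks of the possible $v_i$ are independent. Each is within $\eta$ of $\beta_i$ with probability at most $m^{-|\beta_i|^2/2+C\eta}$. By the Chernoff bound, at most $m^{(1-|\beta_i|^2/2)_++(C+1)\eta}$ of them are, except with probability $2^{-m^\eta}$.

A union bound over prefixes gives $K\le m^{\sum_i(1-|\beta_i|^2/2)_++C\eta}$ outside a set of measure $km^k2^{-m^\eta}$. On that set, use $K\le m^k$. ∎

## 5 Future Work

What is the exponent for a single voter? We conjecture that it is 2, so that Black's rule is optimal up to a factor $m^{o(1)}$. Does Theorem 3 hold for rules that are not WMG-based? It would also be useful to know how large $n$ must be, since our proofs give no explicit threshold.

## Appendix A: Gaussian Estimates

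Let $\varphi$ and $G$ be the standard Gaussian density and upper tail. We use $G(y)\asymp\varphi(y)/(1+y)$ and $G(y)\le e^{-y^2/2}$ for $y\ge0$. For real $y$ and $u=G(y/\sqrt2)$, these give
$$y_+\le2\sqrt{\ln(1/u)},\qquad G(y)\le Cu^2\sqrt{\ln(e/u)},\qquad\varphi(y_+)\le Cu^2\ln(e/u).\tag{2}$$

For a set $S$ of four alternatives, let $X_S\in\mathbb R^6$ be the margins within $S$, and let $M=\min_{s\in S,e\notin S}X_{se}$.

**Lemma 2 (Four dominant alternatives).** *Let $m$ be sufficiently large, and let $\mathcal Q\subseteq[-1/\lambda,1/\lambda]^6$ be a cube. For the Gaussian array (1):*

*(a) $\Pr(M\ge0,\ X_S\in\mathcal Q)\le C\,\mathrm{vol}(\mathcal Q)\,\lambda^4m^{-8}$.*

*(b) $\Pr(M>1/\lambda,\ X_S\in\mathcal Q)\ge c\,\mathrm{vol}(\mathcal Q)\,\lambda^4m^{-8}$.*

*Proof.* Condition on $(Z_s)_{s\in S}$. Then $M$ and $X_S$ are independent, and different outsiders are independent.

(a) The conditional density of $X_S$ is at most 1. Put $V_s=G(Z_s/\sqrt2)$. The conditional probability of $M\ge0$ is at most
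$$\exp\big(-(m-4)\max_sV_s\big)\le\prod_{s\in S}e^{-mV_s/8}.$$
By (2), $\Pr(V_s\le u)\le Cu^2\sqrt{\ln(e/u)}$ for $u\le1$. Therefore
$$\mathbb E\,e^{-mV_s/8}=\int_0^\infty e^{-t}\Pr(V_s\le8t/m)\,dt\le C\lambda/m^2.$$
Multiplying the four independent factors proves (a).

(b) Choose $y_0$ with $G(y_0/\sqrt2)=1/m$. Then $y_0\asymp\lambda$ and $\varphi(y_0)\asymp\lambda^2/m^2$. With probability at least $(c\lambda/m^2)^4$, all four $Z_s$ lie in $[y_0+1/\lambda,y_0+2/\lambda]$. Given such values, $M>1/\lambda$ has probability at least $(1-4/m)^m\ge c$. The conditional density of $X_S$ on $\mathcal Q$ is also at least $c$. ∎

## Appendix B: Proof of Theorem 1

Fix a set $S$ of four alternatives, label them $1,2,3,4$, and let $O=\mathcal A\setminus S$. Put $\rho=\sqrt{n/3}$. In this appendix, $X_S$ and $M$ are computed from $w_P/\rho$. Let $h=\delta/\lambda$, where $\delta\le1/22$ is an absolute constant chosen in Step 4. Until then, $c$ and $C$ do not depend on $\delta$.

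**Step 1: Localize.** Define
$$E=\{M>0,\ \|X_S\|_\infty\le22h\},\qquad a=\Pr(E).$$
Let $b(P)$ indicate that CC or Par is violated at $P$, and put $\varepsilon_S=\mathbb E[b\,\mathbf 1_E]$. Two distinct four-element sets cannot both beat all of their outsiders. Hence
$$\sum_S\varepsilon_S\le\mathrm{Vio}_1(r,n).\tag{3}$$

For $\xi\in\mathbb R^6$ with $\|\xi\|_\infty\le21$ and $U\subseteq\mathcal A$, let
$$F_\xi(P)=\min\{1,(\lambda M)_+\}\,\big(1-2\|X_S/h-\xi\|_\infty\big)_+,\qquad p_U(\xi)=\mathbb E\big[F_\xi\,\mathbf 1_{r(P)\in U}\big].$$
Then $0\le F_\xi\le\mathbf 1_E$. Also $F_\xi\ge1/2$ when $M>1/\lambda$ and $\|X_S/h-\xi\|_\infty\le1/4$. Lemma 2 and the CLT give, for large $n$,
$$a\asymp\delta^6\lambda^{-2}m^{-8},\qquad p_{\mathcal A}(\xi)\ge ca.\tag{4}$$

**Step 2: Count reversals.** Fix a ranking $\tau$ of $S$, identified with its margin vector in $\{\pm1\}^6$. Fix $k\le4$. Let $s$ be the $k$-th alternative of $\tau$, and let $U$ consist of its top $k-1$ alternatives. Put $\Phi=p_U+\frac k5p_O$ and $\kappa=2/(\rho h)$.

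Let $P^j$ be $P$ with vote $j$ reversed. If $b(P)=b(P^j)=0$, then Par at both profiles gives
$$r(P)\succeq_{R_j}r(P-R_j)\succeq_{R_j}r(P^j).$$
So for every $P$,
$$\mathbf 1[r(P^j)\succ_{R_j}s]\le\mathbf 1[r(P)\succ_{R_j}s]+b(P)+b(P^j).\tag{5}$$

When $R_j|_S=\tau$, the second factors of $F_{\xi+\kappa\tau}(P)$ and $F_\xi(P^j)$ are equal. Their first factors differ by at most $2\lambda/\rho$. Multiply (5) by
$$\mathbf 1[R_j|_S=\tau]\,\min\{F_{\xi+\kappa\tau}(P),F_\xi(P^j)\},$$
and average over $j$ and $P$. Since $P\mapsto P^j$ preserves IC,
$$\mathbb E\big[F_\xi\,f^-_{r(P)}\big]\le\mathbb E\big[F_{\xi+\kappa\tau}\,f^+_{r(P)}\big]+2\varepsilon_S+2\lambda a/\rho.\tag{6}$$
Here $f_x^+$ is the fraction of votes that restrict to $\tau$ and rank $x$ above $s$. Likewise, $f_x^-$ is the fraction that restrict to the reverse of $\tau$ and rank $x$ below $s$.

Both fractions have mean $1/24$ for $x\in U$, mean 0 for $x\in S\setminus U$, and mean $k/120$ for $x\in O$. Let $\Delta$ be the largest deviation of these $2m$ fractions from their means. Hoeffding's inequality gives $\Pr(\Delta>t/\sqrt n)\le4me^{-2t^2}$. Splitting at $t=3\lambda$ and using (4), for large $m$,
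$$\mathbb E[\Delta\mathbf 1_E]\le(3\lambda a+m^{-16})/\sqrt n\le4\lambda a/\sqrt n.$$
Replacing the fractions in (6) by their means yields
$$\Phi(\xi)\le\Phi(\xi+\kappa\tau)+C(\varepsilon_S+\lambda a/\sqrt n).$$

Now let $\|\xi\|_\infty\le10$ and $0\le t\le11$. Iterate $\lfloor t/\kappa\rfloor\le4\delta\sqrt n/\lambda$ times. The remaining partial step changes $\Phi$ by at most $2\kappa a$, which is at most $\delta a$ for large $n$. Thus
$$\Phi(\xi)\le\Phi(\xi+t\tau)+C\omega,\qquad\text{where }\omega=\delta\sqrt n\,\varepsilon_S/\lambda+\delta a.\tag{7}$$

**Step 3: Exclude winners.** Suppose $i\in S$ has margin at least 1 over the rest of $S$ in $\xi'$. Then $i$ is the Condorcet winner whenever $F_{\xi'}>0$. So, for large $n$,
$$p_{\mathcal A\setminus\{i\}}(\xi')\le\varepsilon_S\le\omega.\tag{8}$$
Apply (7) with $k=1$ and $t=11$, and then (8). This gives $p_O(\xi)\le C\omega$ whenever $\|\xi\|_\infty\le10$.

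For such $\xi$, write $d_i=\xi_{i-1,i}$, with indices modulo 4. Suppose that
$$d_i\ge d_{i-1}+2\quad\text{and}\quad d_{i-1}\ge\max\{|\xi_{13}|,|\xi_{24}|\}.$$
Take $\tau=[i\succ i-1\succ\cdots]$, $k=2$ and $t=d_{i-1}+1$. In $\xi+t\tau$, alternative $i-1$ has margin at least 1 over the other three. By (7) and (8), $p_{\{i\}}(\xi)\le C\omega$.

**Step 4: Apply Example 1.** Let $\xi^0$ have $(d_1,d_2,d_3,d_4)=(10,4,6,8)$ and $\xi^0_{13}=\xi^0_{24}=0$. Let $\tau=[1\succ2\succ4\succ3]$ and $\xi^1=\xi^0+4\tau$. Then $\xi^1$ has cycle $(6,8,10,4)$ and $\xi^1_{13}=\xi^1_{24}=4$.

Step 3 gives $p_{O\cup\{3,4\}}(\xi^0)\le C\omega$ and $p_{O\cup\{1,2\}}(\xi^1)\le C\omega$. By (7) with $k=3$, also $p_{\{1,2\}}(\xi^0)\le C\omega$. Together with (4),
$$ca\le p_{\mathcal A}(\xi^0)\le C\delta\sqrt n\,\varepsilon_S/\lambda+C\delta a.$$
Choose $\delta$ with $C\delta\le c/2$. Then $\varepsilon_S\ge c/(\lambda m^8\sqrt n)$. Summing over the $\binom m4$ sets in (3) proves the theorem. No threshold on $n$ depended on $r$. ∎

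## Appendix C: Proof of Theorem 2

**Step 1: Two Gaussian bounds.** Fix $a\ne b$ and put $Y_e=Z_e+W_{eb}$, so that $X_{be}=Z_b-Y_e$. Let
$$Y^*=\max_{e\ne b}Y_e,\qquad Y=\max_{e\ne a,b}Y_e.$$
The variables $Y,Z_a,Z_b$ are independent. By (1), the difference of the Borda scores of $a$ and $b$ is $m(Z_a-Z_b+\Gamma)$, where $\Gamma\sim N(0,2/m)$ depends only on $W$. In particular, $\Pr(\Gamma>1/\lambda)\le m^{-5}$ for large $m$.

The variable $V=G(Y/\sqrt2)$ is the minimum of $m-2$ independent uniform variables. Its density at $u$ is at most $me^{-(m-3)u}$. By (2), $Y_+/\lambda\le1+\ln(1/V)/\ln m$. Hence
$$G(Y-1/\lambda)\le Ce^{Y_+/\lambda}G(Y)\le C\big(1+\tfrac1{mV}\big)G(Y).$$
Applying (2) and integrating against the density of $V$ gives
$$\mathbb E[G(Y)G(Y-1/\lambda)]\le C\lambda^2m^{-4},\qquad\mathbb E[\varphi(Y_+)G(Y-1/\lambda)]\le C\lambda^3m^{-4}.\tag{9}$$

**Step 2: Borda.** Removing voters who all prefer $a$ to the winner strictly increases the winner's lead over $a$. So Borda satisfies $\mathrm{Par}_B$.

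In the Gaussian limit, a violation of CC requires $a\ne b$ with $Z_b\ge Y^*$ and $Z_a+\Gamma\ge Z_b$. Unless $\Gamma>1/\lambda$, this implies $Z_b\ge Y$ and $Z_a\ge Y-1/\lambda$. The CLT, a union bound over $(a,b)$, and (9) give the claim.

**Step 3: Black.** The rule satisfies CC. Suppose voter $j$ gains by abstaining. Since Borda satisfies Par, at least one of $P$ and $P-R_j$ has a Condorcet winner. If both did, the two would coincide. So exactly one has a Condorcet winner $b$, and the other has a Borda winner $a\ne b$. Consequently:

- every margin of $b$ in $P$ is nonnegative;
- $w_P(b,d)=n\bmod2$ for some $d\ne b$;
- $\sum_ew_P(a,e)\ge\sum_ew_P(b,e)-2m$.

For fixed $b,d$, the second event has probability at most $1/\sqrt n$. Conditioned on it, $\lceil n/2\rceil$ votes are uniform subject to $b\succ d$, and the rest are uniform subject to $d\succ b$. Let $\Sigma$ be the covariance of one uniform vote's margin vector, and let $\mu$ be its $(b,d)$ column. The two types of votes have means $\pm\mu$ and common covariance $\Sigma-\mu\mu^\top$. So the conditional law of $w_P/\sqrt{n/3}$ tends to that of $X$ given $X_{bd}=0$.

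The variable $Z_b$ is independent of $Z_a$, $\Gamma$ and all the $Y_e$, and $X_{bd}\sim N(0,3)$. Therefore
$$\sum_{d\ne b}\Pr(Z_b\ge Y^*,\ Z_a+\Gamma\ge Z_b\mid X_{bd}=0)=\sqrt{6\pi}\;\mathbb E\big[\varphi(Y^*)\mathbf 1_{Z_a+\Gamma\ge Y^*}\big].$$
Since $\varphi(Y^*)\le\varphi(Y_+)$, (9) bounds this by $C\lambda^3m^{-4}$. Summing over $(a,b)$ gives
$$\limsup_{n\to\infty}\sqrt n\,\mathrm{Vio}_1(\mathrm{Black},n)\le C\lambda^3m^{-2}.\qquad∎$$

## Appendix D: Proof of Theorem 3

In this appendix, $x=(Z,W)$ has law $\gamma$, so each coordinate has variance $1/\ln m$. We write $X(x)$ for the array (1).

Fix a sufficiently small rational $\eta>0$, and put $\epsilon=\eta/100$ and $\zeta=\sqrt{2/3}$. Fix a rational $t\in[1-\zeta+\eta,\,1-\zeta+2\eta]$, so that $t<1/5$.

A *group* is a nonnegative weighting of rankings. In sums with arrays, it stands for its margin array. The bracket $[A_1\succ\cdots\succ A_k]$ spreads weight 1 uniformly over the rankings with this block order. A set inside a bracket omits the alternatives that appear there individually.

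**Step 1: Pass to the Gaussian space.** Let $q$ be a common denominator of $1/2$, $\eta/2$ and $t$. Choose multiples $\rho_n$ of $2q\cdot m!$ with $\rho_n\sim\sqrt{n\ln m/3}$. Define the antisymmetric array $\langle x\rangle$ by rounding each $\rho_nX_{ab}(x)$, $a<b$, to the nearest integer with the parity of $n$, with ties rounded up.

We use the lattice local limit theorem [2, §22]. It concerns sums of $n$ i.i.d. bounded vectors in $\mathbb Z^d$ whose support differences generate $\mathbb Z^d$. It states that their point probabilities differ from the matching Gaussian density by $o(n^{-d/2})$, uniformly.

Adjacent swaps show that the theorem applies to the pairwise-comparison indicators of a uniform vote. Hence the total variation distance between $w_P$ and $\langle x\rangle$ tends to zero as $n\to\infty$.

Call a WMG *good* if it is realized by an $n$-profile that contains every ranking at least $n/(2\cdot m!)$ times and at which neither CC nor $\mathrm{Par}_B$ is violated. Let $\mathcal B=\{x:\langle x\rangle\text{ is not good}\}$. For large $n$, uniformly in $r$ and $B$,
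$$\gamma(\mathcal B)\le\mathrm{Vio}_B(r,n)+m^{-3}.\tag{10}$$

Every group $g$ below is a combination of brackets with coefficients in $\frac1q\mathbb Z$ and total weight at most $6/5$. So $\rho_ng$ has even integer multiplicities and, for large $n$, at most $\sqrt{n\ln m}$ voters. Rounding commutes with adding or subtracting $\rho_ng$. These voters can also be removed from the profile that witnesses a good WMG. Since $r$ is WMG-based, we obtain:

> **Exclusion.** If $y\notin\mathcal B$ and every ranking in $g$ prefers $e$ to $r(\langle y\rangle)$, then $r(\langle y\rangle-\rho_ng)\ne e$.

**Step 2: Define regular points.** Fix an ordered six-tuple $v$ and label its members $1,\dots,6$. Call the other alternatives *ordinary*. The pair $(x,v)$ is *regular* if the following hold.

- **(R1)** $\|x[v]\|_\infty\le\epsilon$, $\|x\|_\infty\le3$, and $Z_e\le\sqrt2+\epsilon$ for all $e$.
- **(R2)** $Z_u+W_{us}\le2+\epsilon$ for all ordinary $u$ and all $s\in[6]$.
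- **(R3)** Every $e\notin[4]$ has a *helper*, namely an ordinary $f\ne e$ such that:
  - (i) $\zeta-3\epsilon\le Z_f\le\zeta-2\epsilon\le W_{2f}\le\zeta-\epsilon$;
  - (ii) $Z_u+W_{uf}\le2+\epsilon$ for all ordinary $u\ne e,f$;
  - (iii) $\zeta-2\epsilon\le W_{fe}\le\zeta-\epsilon$, and $|W_{fs}|\le\epsilon$ for $s\in[6]\setminus\{2,e\}$.

We claim that regularity has probability $1-o(1)$ as $m\to\infty$. For (R1) and (R2), use Gaussian tails and union bounds.

For (R3), the number of $f$ satisfying (i) is binomial with mean at least $m^{1/3+\epsilon}$. Independently of (i), a given $f$ fails the inequality in (ii) for some ordinary $u\ne f$ with probability at most $m^{-\epsilon}$. By Chernoff's and Markov's inequalities, with probability $1-o(1)$ every $e$ has at least $m^{1/3}$ candidates satisfying (i) and (ii).

For fixed $e$, the events (iii) are independent of one another and of its candidate set. Each has probability at least $m^{-1/3+\epsilon}$. So the probability that some $e$ has that many candidates but no helper is at most $m\exp(-m^\epsilon)$. This proves the claim.

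**Step 3: Construct the test points.** Let $(x,v)$ be regular. Obtain $y$ from $x$ by adding the following amounts.

| $Z_1,Z_4$ | $Z_2,Z_3,Z_5,Z_6$ | $W_{12},W_{45}$ | $W_{23},W_{56}$ | $W_{34},W_{61}$ |
|---|---|---|---|---|
| $2+5\eta$ | $1+5\eta$ | $1+5\eta$ | $2\eta$ | $1+3\eta$ |

The *mirror* of $v$ exchanges the labels $1\leftrightarrow4$, $2\leftrightarrow5$ and $3\leftrightarrow6$. It produces the same $y$.

Let $g_0=4\eta[\text{others}\succ1\succ\{4,6\}]$. Obtain $y_0$ from $y$ by subtracting $4\eta$ from $Z_1,Z_4,Z_6$ and adding $4\eta$ to $W_{14},W_{16}$. Then $X(y_0)=X(y)+g_0$.

Next, partition $\mathcal A\setminus[4]$ into
$$D=\{e\text{ ordinary}:Z_e+W_{e2}\le0\},\qquad H=\mathcal A\setminus([4]\cup D).$$
Thus $5,6\in H$, and all helpers lie in $D$. For $i\in[4]$, with indices modulo 4, put
$$\mu_i=\tfrac12[i{+}1\succ i\succ H\succ D\succ i{-}1\succ i{+}2]+\tfrac12[H\succ i{+}1\succ i\succ i{-}1\succ i{+}2\succ D].$$

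We define one group $g_e$ for each alternative $e$. For the alternatives in $[4]$,
$$g_1=\mu_4+2\eta[\text{others}\succ1\succ4\succ3\succ2],$$
$$g_{i+1}=\mu_i+(i+\tfrac32)\eta\,[i{+}1\succ i\succ\text{others}]\qquad(i=1,2,3).$$
For $e\in D$,
$$g_e=\tfrac12[e\succ2\succ H\succ D\succ1\succ4\succ3]+\tfrac12[H\succ e\succ3\succ2\succ1\succ4\succ D]+\tfrac72\eta[e\succ2\succ\text{others}].$$
For $e\in H$, with a helper $f$,
$$g_e=\tfrac12[e\succ f\succ H\succ D\succ1\succ4\succ3\succ2]+\tfrac12[H\succ e\succ f\succ3\succ2\succ1\succ4\succ D]+t[e\succ f\succ\text{others}].$$

Put $Q=X(y)-g_1$. We now find a point $y_e$ with $X(y_e)=Q+g_e$.

Call $1,2,3,4,e$, and $f$ if present, the *named* alternatives. Both $g=g_1$ and $g=g_e$ have two properties:

- Among unnamed alternatives, the margin is 1 for $H$ over $D$, and 0 within $H$ and within $D$.
- Each named $s$ has a common margin $\ell_g(s)$ over the unnamed members of $D$, and margin $\ell_g(s)-1$ over the unnamed members of $H$.

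The partition therefore cancels in $g_e-g_1$. We obtain $y_e$ from $y$ by adding $\ell_{g_e}(s)-\ell_{g_1}(s)$ to each named $Z_s$, and then adjusting the $W$-coordinates between named alternatives. In particular, $y_1=y$.

Table 2 lists the resulting shifts $y_e-x$. For each kind of test point, the exact shift is a fixed vector on at most eight alternatives.

| Point | $Z$-shifts | $W$-shifts |
|---|---|---|
| $y_{i+1}$, $i\in[4]$ | $Z_i,Z_{i+1}$: 2; $\ Z_{i-1},Z_{i+2}$: 1 | $W_{i-1,i},W_{i+1,i+2}$: 1 |
| $y_e$, $e\in D$ | $Z_2$: 2; $\ Z_1,Z_3,Z_4,Z_e$: 1 | $W_{12},W_{34},W_{e2}$: 1 |
| $y_e$, $e\in H$ | $Z_1,\dots,Z_4$: 1; $\ Z_f$: $1+t$; $\ Z_e$: $t$ | $W_{12},W_{34}$: 1; $\ W_{fe}$: $-(1+t)$ |

*Table 2: Shifts up to $O(\eta)$, with indices modulo 4 in the first row. Every row also adds 1 to $Z_5,Z_6,W_{45},W_{61}$.*

The *test points* of $(x,v)$ are $y_0$ and all the $y_e$.

**Step 4: Identify the Condorcet winners.** By (R1), $x$ contributes at most $3\epsilon$ to a margin within $[6]$. Up to this error,
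$$(Q_{41},Q_{12},Q_{23},Q_{34})=(1+2\eta,\ 1+3\eta,\ 1+4\eta,\ 1+5\eta),\qquad Q_{31}=Q_{24}=2\eta.$$
The margins below are stated up to $3\epsilon$, and "about" means up to $O(\eta)$.

- **At $y_0$, the Condorcet winner is 1.** Its margins over 4 and 6 are $4\eta$ and $\eta$. Its margins over $2,3,5$ are about $2,1,1$. Since $Z_1\ge2+\eta-\epsilon$, it beats the ordinary alternatives by (R2).
- **At $y_{i+1}$, $i=1,2,3$, it is $i$.** Its margins over $i-1$ and $i+1$ are $\eta/2$, and its margin over $i+2$ is about 1. Moreover, $Z_i\ge2+9\eta$, while $Z_u+W_{ui}\le2+8\eta+2\epsilon$ for every $u\notin[4]$.
- **At $y_e$, $e\in D$, it is 2.** Its margin over 1 is $\eta/2$, and its margins over 3 and 4 are about 1. The definition of $D$ gives $Q_{2e}\ge1+7\eta-\epsilon$, which exceeds the weight of $g_e$. Finally, $Z_2\ge2+10\eta$ handles the unnamed alternatives as in the previous case.
- **At $y_e$, $e\in H$, it is the helper $f$.** Here $Z_f\ge2+\eta-3\epsilon$, so (ii) handles the ordinary $u\ne e$. By (i) and (iii), the margins of $f$ over $[6]\setminus\{e\}$ are at least $1-\zeta-O(\eta)$. By (R1), its margin over $e$ is at least
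$$2\zeta-\sqrt2-t-O(\eta)=\sqrt6-1-\sqrt2-O(\eta)>0.03.$$

All these margins are at least $\eta/4$, so for large $n$ they stay positive after rounding.

**Step 5: Some test point lies in $\mathcal B$.** Suppose $x$ is regular for both $v$ and its mirror, and no test point of either lies in $\mathcal B$.

By CC, $r(\langle y_0\rangle)=1$. Exclusion with $g_0$ gives $r(\langle y\rangle)\in\{1,4,6\}$. The mirror gives $r(\langle y\rangle)\in\{4,1,3\}$. After passing to the mirror if necessary, $r(\langle y\rangle)=4$.

The WMG $w=\langle y_e\rangle-\rho_ng_e$ is the same for every $e\in\mathcal A$. Every ranking in $g_1$ prefers 1 to 4, so $r(w)\ne1$. For $e\ne1$, every ranking in $g_e$ prefers $e$ to the Condorcet winner at $y_e$, so $r(w)\ne e$. No winner remains, which is a contradiction.

**Step 6: Count.** Cover the possible coordinates of $x$ on the six to eight relevant alternatives by finitely many cubes of radius $\eta$. By (R1), their number depends only on $\eta$. For each cube, let $\alpha$ be its center, and let $\beta$ be $\alpha$ plus the exact shift. We show that $\mathrm{cost}(\alpha,\beta)\le8+O(\eta)$ for a suitable order of the alternatives. The calculations omit $O(\eta)$ terms.

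- **The points $y_{i+1}$, $i\in[4]$.** Use the order $(i,i+1,i-1,i+2,5,6)$. Here $\alpha=0$, and the squared block norms of $\beta$ are $4,4,2,2,2,2$. The cost is 8. This also covers $y_0$, which is within $O(\eta)$ of $y_1$.

- **The points $y_e$, $e\in D$.** Use the order $(2,1,3,4,5,6,e)$. The first six squared norms are $4,2,1,2,2,2$, contributing 7. Since $Z_e+W_{e2}\le0$ in $x$, the last block satisfies $|\beta_7|^2\le|\alpha|^2+2$. The cost is at most 8.

- **The points $y_e$, $e\in H$ ordinary.** Use the order $(f,2,1,3,4,5,6,e)$. The first seven squared norms are $4,\frac53,2,1,2,2,2$, contributing 8. In $x$, put $z=Z_e$ and $A=z^2+\sum_{s\in[6]}W_{se}^2$. Then $|\alpha|^2=3\zeta^2+A=2+A$. The shifted value of $W_{fe}$ is $-2t$, so $|\beta_8|^2=A+2zt+5t^2\le A+2$. The cost is at most 8.

- **The points $y_5,y_6$.** Use the order $(f,2,1,3,4,5,6)$. The squared norms are the seven above, except that the block of $e$ has $(1+t)^2+1+4t^2<4$. Also $|\alpha|^2=2$. The cost is at most $9-1=8$.

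Now draw $v$ uniformly among the $(1-o(1))m^6$ ordered six-tuples. The sum in Lemma 1 already includes the choices of $e$ and $f$. So the probability that $(x,v)$ is regular and has a test point in $\mathcal B$ is at most
$$C_\eta\,m^{2+C\eta}\big(\gamma(\mathcal B)+m^{-3}\big),$$
where $C_\eta$ depends only on $\eta$.

The mirror of $v$ is also uniform. By Steps 2 and 5, this probability is therefore at least $\frac12-o(1)$. Together with (10), for large $m$ and then large $n$,
$$\mathrm{Vio}_B(r,n)\ge\frac{m^{-2-C\eta}}{3C_\eta}-2m^{-3}.$$
Choosing $\eta$ with $C\eta<\min\{\delta,1\}$ proves the theorem. ∎
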